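# Playing Stackelberg Equilibrium in Large Perfect Information Games without Solving Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for the optimal Stackelberg extensive-form correlated equilibrium (SEFCE) visit every state. Function approximation (FA) avoids this, but its guarantee requires a network that is accurate at every state. We show that this obstacle is inherent when only the leader speaks. In some games without chance, every such leader needs exponentially many trained bits or search queries, even if the follower's minimax values and all cooperative values are supplied for free. We then show that the obstacle disappears when the follower may answer. In every two-player perfect information game described by a circuit, a leader who can execute the grim strategy comes within $\epsilon$ of the optimal SEFCE payoff in time polynomial in the description length and $\log(1/\epsilon)$. She needs no training and no money, because the follower finds it optimal to do the computation and prove it correct. For games given by an oracle, the grim and altruistic values and one further number suffice, and that number can be learned in a single play. We also characterize the payoff of leaders of bounded size: up to polynomial overhead, limited computation costs them only through the quality of their threats.

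## 1 Introduction

Many games of interest have short rules and exponentially many states. For zero-sum games, the standard response is to learn a scalar value for each state. Ling, Kolter and Fang (2023) asked how to bring general-sum Stackelberg games to the same scale. They learn the *Enforceable Payoff Frontier* (EPF) of each state. Given the follower's grim and altruistic values, they prove that Bellman error $\epsilon$ at *every* state costs the leader $O(D\epsilon)$, where $D$ is the depth. They also report that uniformly small error is rare in training.

This leaves the underlying question open. If a leader can handle the zero-sum part of a large game, can she play the general-sum game optimally? Their setting has an asymmetry that bears on this question. The leader cannot traverse the tree, yet her commitment must withstand a follower who best responds over all of it. We use the follower's ability to the leader's advantage, although their interests conflict.

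In this paper, we show that the answer depends on whether the follower can send messages. Such messages do not change the optimal payoff, but they reduce the resources needed to obtain it exponentially. Specifically:

1. Without them, no combination of FA and search of subexponential size succeeds in general (Theorem 1).
2. With them, the leader only needs to check claims about one *scalar* per state (Theorem 2).
3. With oracle access to the game and its grim and altruistic values, $\mathrm{poly}(D,b,1/\epsilon)$ queries and one preliminary play suffice, where $b$ is the branching factor (Theorem 3).
4. For games described by circuits, the grim strategy alone suffices. A matching upper bound characterizes what leaders of bounded size can earn (Theorem 4).

The hard computation is moved to the follower. We do not claim a fast offline algorithm for the equilibrium.

## 2 Preliminaries and Notation

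A game $\mathsf G$ is a finite tree of depth at most $D\ge1$, whose states are named by their paths. Each internal state $s$ has a set $\mathcal C(s)$ of at most $b$ children and belongs to the leader (she), the follower (he) or chance. Leaves carry payoffs $(r_1,r_2)\in[0,1]^2$, the leader's first. Payoffs and chance probabilities are multiples of $2^{-B}$, and chance probabilities are positive.

The *grim* value $\underline V(s)$ is the follower's minimax payoff from $s$. A grim strategy holds him to this value from every state. The *altruistic* value $\overline V(s)$ is his payoff when he chooses the moves of both players.

### 2.1 Stackelberg Equilibrium with Communication

The leader commits to a randomized procedure. Before each move, the players may exchange a bounded number of bits, which do not affect payoffs. A leader is *one-way* if she sends messages but receives none, as in the usual SEFCE.

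The follower knows the game and the procedure, sees all moves, and best responds. The leader's *value* is her expected payoff when he breaks ties in her favor. Theorem 2 gives conditions under which this convention is unnecessary.

A *threat* at $s$ is a leader strategy $g_s$ for the subgame at $s$ that ignores messages. Fix one for each state, and let $\theta(s)$ be the follower's best-response payoff against it. Then $\underline V\le\theta\le\overline V$. If $t$ is a child of a follower state, let $\tau(t)$ be the largest $\theta(t')$ over the siblings $t'\neq t$. In all other cases, including when there is no sibling, let $\tau(t)=-\infty$. Put $\phi=\max(\theta,\tau)$.

A *plan* from $s$ assigns a distribution over children to each internal state of the subgame, using the given distribution at chance states. We write $R_i(t)$ for player $i$'s expected payoff from $t$ under the plan.

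**Definition 1 (Enforceable plans).** A plan from $s$ is *enforceable* if $R_2(t)\ge\phi(t)$ at every state $t$ that it reaches with positive probability, including $s$. The largest $R_1(\mathrm{root})$ over enforceable plans is $\mathsf{OPT}_\theta$. We write $\mathsf{OPT}$ when $\theta=\underline V$.

The number $\mathsf{OPT}$ is the optimal SEFCE payoff. Indeed, the SEFCE constraint is $R_2\ge\tau$, which implies $R_2\ge\underline V$ by induction from the leaves.

### 2.2 Leaders with Limited Resources

**Oracle games.** A query to a state returns its owner, children, chance probabilities, payoffs if it is a leaf, $\underline V$ and $\overline V$. This is the information assumed in the main guarantee of Ling et al. A leader with $A$ bits of *advice* also receives a string of length $A$ that may depend arbitrarily on the game. Advice models the weights of a network after unlimited training.

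**Succinct games.** A circuit of size $|\mathsf G|\ge\max(D,b,B)$ returns the same data, without $\underline V$ or $\overline V$.

An *$S$-bounded leader* is a circuit with at most $S$ gates, inputs included, together with an initial memory. It is run $S$ times at each internal state. A run may read the memory, the state, one bit from the follower and fresh fair coins, and it outputs the new memory. The coins are then shown to the follower. He therefore knows the memory, which also serves as her message. At her own states, the final memory specifies her move, with invalid moves read as the first child.

An *$S$-bounded threat* is such a leader with the follower's bits fixed to zero. Let $\theta_S(s)$ be the smallest best-response payoff of the follower over all $S$-bounded threats at $s$.

### 2.3 Related Work

Letchford and Conitzer (2010) and Bošanský et al. (2017) compute optimal commitments in trees by propagating frontiers. Zhang, Cheng and Conitzer (2023) compute SEFCE in acyclic game graphs, and Gan and Majumdar (2025) approximate optimal correlated equilibria of discounted games. These algorithms are polynomial in the number of states, which is exponential here. Blum et al. (2019) show that structure which makes large zero-sum games tractable need not make their Stackelberg versions tractable.

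Rational proofs (Azar and Micali 2012) and refereed mechanisms (Kong et al. 2019) buy computation with money. Nisan and Ronen (2007) use payments to make bidders improve an allocation. Delegated choice (Armstrong and Vickers 2010; Kleinberg and Kleinberg 2018) uses no money, but concerns a single proposal whose worth the principal can observe. Our follower proposes parts of an exponentially large plan, and he can abandon it during play.

We borrow several ideas. Promised utilities are standard in dynamic contracts (Spear and Srivastava 1987). Letting an agent optimize under debt limits that prevent default is due to Alvarez and Jermann (2000). Our rehearsals use the observation of Ling et al. that promises bounded by $\overline V$ can always be kept. Removing advice by solving many instances at once is a standard method (e.g., Aaronson 2005). The only deep external result we use is the following.

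**Fact (Lund et al. 1992; Shamir 1992).** Every language in PSPACE has a public-coin interactive proof in which true statements can be proved with probability $1$ and false ones with probability at most $\eta$. The verifier runs in time polynomial in the input length and $\log(1/\eta)$.

## 3 Review: From Enforceable Payoff Frontiers to Scalar Values

The usual revelation argument shows that talking cannot raise the optimum. All proofs are in the Appendix.

**Lemma 1.** Fix a leader. Suppose that whenever play arrives at a state $t$, after any history, the follower can secure conditional expected payoff at least $\theta(t)$. Then every best response induces the outcome distribution of an enforceable plan. In particular, no leader has value above $\mathsf{OPT}$.

The EPF of a state records the best enforceable leader payoff for each follower payoff. We need only the height of its peak, at finite precision.

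Fix $k\ge B$. A *grid plan* uses probabilities that are multiples of $2^{-k}$. Its payoffs lie in the set $X$ of multiples of $2^{-k(D+1)}$ in $[0,1]$. Define
$$W(s)=\max\{R_1(s):\text{enforceable grid plans from }s\},$$
with $W(s)=-\infty$ if there is no such plan.

**Lemma 2.** $\mathsf{OPT}_\theta-Db\,2^{-k}\le W(\mathrm{root})\le\mathsf{OPT}_\theta$.

Ling et al. show that backward induction needs the whole EPF, so $W$ cannot be backed up. We will see that it nevertheless suffices for *playing*.

## 4 Challenges in Playing Large Games

**One-Way Leaders Need Exponential Resources.** In a cooperative game without chance, one path is an optimal strategy, so short advice suffices. Incentive constraints can instead force the leader to spread her play over exponentially many paths.

**Theorem 1 (Limits of FA and search).** Let $d\ge2$. Consider any one-way leader with $A$ bits of advice, at most $2^{5d}$ queries and unlimited computation. There is an oracle game without chance, with $D=21d+2$, $b=3$ and $B=O(d)$, in which $\mathsf{OPT}\ge0.4$ and her value is at most $(A+1)2^{-d}$. This holds even if each query also returns the convex hull of all payoff pairs below the state.

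**Free Lies.** A leader who listens might demand the optimal move with a proof, and punish the follower if the proof fails. This does not work. Let her choose among $(1,0)$, $(0,1)$ and $(0,0)$, with the last as her threat. The truth earns the follower $0$. A false proof that $(0,1)$ is optimal earns him more, however small its positive chance of acceptance. So he lies, and she earns $0$. The same danger arises wherever an incentive constraint is tight.

**Gambled Promises.** A test based on sampling cannot separate true claims from slightly false ones. EPFs can be arbitrarily steep, so a slight exaggeration may be worth a great deal to the follower. He may then accept a constant risk of a punishment that also ruins the leader. We must show both that accepted claims are nearly true and that he *chooses* claims that are nearly always accepted.

## 5 Delegation with Performance Guarantees

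**Audits.** A *claim* is a pair $(t,x)$ of a state and a number $x\in X$. It is *true* if $x\le W(t)$ and *inflated* if $x>W(t)+\delta$.

**Definition 2 (Audit).** A $(\delta,\eta)$-audit is a bounded conversation, using fresh public coins, that accepts or rejects a claim. The follower can pass with probability $1$ if the claim is true, and with probability at most $\eta$ if it is inflated.

**The Protocol.** Let $\gamma\le1/2$ be a power of $1/2$, and put $\delta=\gamma^2/2$ and $\eta=\gamma/2$. The leader tracks a *debt* $w$, the expected payoff that the follower owes her.

An *offer* at a player's state is one claim $(t,x)$ about a child, and its *worth* is $x$. An offer at a chance state has a claim $(t,x_t)$ for each child, and its worth is the expectation of $x_t$. For a lottery $q$ over offers, let $m(q)$ be its expected worth.

A *proposal* is a lottery over at most two offers, with probabilities that are multiples of $\delta$. It is *legal* if $m(q)\ge w-\gamma$.

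> **Algorithm 1: Delegated play with target $v$**
>
> Start at $s=\mathrm{root}$ with $w=v$. While $s$ is internal:
>
> 1. Receive a proposal $q$ and audit each of its claims. If there is no legal proposal or an audit fails, play $g_s$ for the rest of the game.
> 2. With probability $\gamma$, *hand over control*: make all remaining leader moves as the follower directs.
> 3. Otherwise draw an offer from $q$ and announce it.
>    - At a leader state, move to the offer's child $t$.
>    - At a follower state, recommend the offer's child $t$. If he moves to $t'\ne t$, play $g_{t'}$ for the rest of the game.
>    - At a chance state, let $t$ be the child that chance draws.
> 4. Let $(t,x)$ be the offer's claim about $t$. Set $s\leftarrow t$ and $w\leftarrow x-\delta$.

Step 2 removes free lies, because it gives the follower a fraction $\gamma$ of the most that a lie could gain. Gambling is controlled by forgiving $\gamma$ of the debt in each round, which is much more than the audit's uncertainty $\delta$.

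**Our Guarantees.** The first result holds for any audit, and it does not depend on the slopes of the EPFs.

**Theorem 2 (Delegation).** Run Algorithm 1 with a $(\delta,\eta)$-audit and $v\le W(\mathrm{root})$.

(a) The leader's value is at least $v-4\gamma D$.

(b) If there is no chance, $\theta=\underline V$, and the leaves have distinct follower payoffs, this bound holds against every best response.

(c) Suppose that $\overline V(s)-\theta(s)\ge\Gamma>0$ at all internal states, and that no state has $0\le\overline V(t)-\tau(t)<\Gamma$. Against any follower strategy that is within $\rho$ of his optimum, the leader earns at least $v-4\gamma D-2\rho/(\gamma\Gamma)$.

**Corollary 1 (Scalar values suffice).** Let $\delta\le1/2$ be any power of $1/2$. A leader who can play the threats and evaluate a function $\tilde W$ with $W\le\tilde W\le W+\delta$ can obtain value at least $W(\mathrm{root})-5\delta D$.

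In fact, no function has to be learned. The leader can audit a claim by making the follower rehearse the subgame in conversation.

**Theorem 3 (Oracle games).** Let $0<\epsilon<1$.

(a) There is one algorithm that, in every oracle game and for every given $v_0\le\mathsf{OPT}$, has value at least $v_0-\epsilon$. It makes $O(b^2D^4\epsilon^{-2}\log(2D/\epsilon))$ queries and runs in time $\mathrm{poly}(D,b,B,1/\epsilon)$. In games without chance it does not need $\overline V$.

(b) Within the same bounds, one preliminary play yields a number $v_0\in[\mathsf{OPT}-\epsilon,\mathsf{OPT}]$. Here the follower in that play maximizes his payoff in that play alone, and reports truthfully if $\overline V(\mathrm{root})=\underline V(\mathrm{root})$.

In particular, with $v_0=0.4$ this leader earns $0.4-\epsilon$ in all the games of Theorem 1. In general the number $v_0$ cannot be dropped (Appendix D.3). It can be dropped when the rules are given as a circuit, and so can both value oracles.

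**Theorem 4 (Succinct games).** Let $0<\epsilon<1$.

(a) Let $g$ be a pure leader strategy given by a circuit of size $S$, and let $\theta$ be the follower's best-response values against it. Given only $\mathsf G$, $g$ and $\epsilon$, a leader running in time $\mathrm{poly}(|\mathsf G|,S,\log(1/\epsilon))$ has value at least $\mathsf{OPT}_\theta-\epsilon$. If $g$ is grim, this is $\mathsf{OPT}-\epsilon$.

(b) Let $\mathsf{Val}(S)$ be the best value of an $S$-bounded leader. For some $S'=\mathrm{poly}(|\mathsf G|,S,\log(1/\epsilon))$,
$$\mathsf{Val}(S)\ \le\ \mathsf{OPT}_{\theta_S}\ \le\ \mathsf{Val}(S')+\epsilon .$$
The leader achieving the last bound is constructed in polynomial time from $\mathsf G$ and an optimal $S$-bounded threat at the root.

**Remark.** The plan that attains $\mathsf{OPT}_{\theta_S}$ may be arbitrarily complex, since only the threats are restricted. In (b), the follower himself supplies the threats that would be used against him after the next move. Some ability to punish is necessary: when $r_1=1-r_2$, part (b) gives $\mathsf{Val}(S)\le1-\theta_S(\mathrm{root})$. Ling et al. give closed-form grim strategies for both of their benchmark games, so part (a) applies to those games at every size.

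## 6 Conclusion

For a leader who listens, optimal commitment in a succinct perfect information game reduces in polynomial time to executing a zero-sum punishment. For a leader who only recommends, it can require exponential resources in the oracle model. The positive results rely on a follower who optimizes exactly, or approximately under the margin condition of Theorem 2(c). We leave open the case of imperfect information, where the leader's questions may reveal what she knows.

## References

- Aaronson, S. 2005. Limitations of quantum advice and one-way communication. *Theory of Computing*.
- Alvarez, F.; Jermann, U. 2000. Efficiency, equilibrium, and asset pricing with risk of default. *Econometrica*.
- Armstrong, M.; Vickers, J. 2010. A model of delegated project choice. *Econometrica*.
- Azar, P.; Micali, S. 2012. Rational proofs. *STOC*.
- Blum, A.; Haghtalab, N.; Hajiaghayi, M.; Seddighin, S. 2019. Computing Stackelberg equilibria of large general-sum games. arXiv:1909.03319.
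- Bošanský, B.; et al. 2017. Computation of Stackelberg equilibria of finite sequential games. *ACM TEAC*.
- Gan, J.; Majumdar, R. 2025. Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186.
- Kleinberg, J.; Kleinberg, R. 2018. Delegated search approximates efficient search. *EC*.
- Kong, Y.; Peikert, C.; Schoenebeck, G.; Tao, B. 2019. Outsourcing computation: The minimal refereed mechanism. arXiv:1910.14269.
- Letchford, J.; Conitzer, V. 2010. Computing optimal strategies to commit to in extensive-form games. *EC*.
- Ling, C. K.; Kolter, J. Z.; Fang, F. 2023. Function approximation for solving Stackelberg equilibrium in large perfect information games. *AAAI*. arXiv:2212.14431.
- Lund, C.; Fortnow, L.; Karloff, H.; Nisan, N. 1992. Algebraic methods for interactive proof systems. *JACM*.
- Nisan, N.; Ronen, A. 2007. Computationally feasible VCG mechanisms. *JAIR*.
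- Shamir, A. 1992. IP = PSPACE. *JACM*.
- Spear, S.; Srivastava, S. 1987. On repeated moral hazard with discounting. *Review of Economic Studies*.
- Zhang, H.; Cheng, Y.; Conitzer, V. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. *EC*. arXiv:2412.16934.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Define a plan that moves from $s$ to a child $t$ with probability $\Pr[\text{reach }t\mid\text{reach }s]$. Since $\mathsf G$ is a tree, $R_i(t)=\mathbb E[r_i\mid\text{reach }t]$ at every reached state $t$.

If $R_2(t)<\theta(t)$, the follower gains by switching, on arrival at $t$, to the continuation that secures $\theta(t)$. If the parent of $t$ is his and $R_2(t)<\theta(t')$ for a sibling $t'$, he gains by moving to $t'$ whenever he would have moved to $t$. Both contradict optimality, so the plan is enforceable.

For $\theta=\underline V$, his maximin strategy satisfies the hypothesis against every leader. ∎

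**Proof of Lemma 2.** The upper bound is immediate. For the lower bound, take an optimal enforceable plan and process its reached states from the leaves up. At each player's state, round all probabilities down to multiples of $2^{-k}$. Give the removed mass, which is at most $b2^{-k}$, to the child in the old support with the largest updated $R_2$.

No new state is reached and no value $R_2(t)$ decreases, so the plan stays enforceable. The leader loses at most $b2^{-k}$ per level. ∎

We will also use the *altruistic plan*, which at each player's state moves to a child of largest $\overline V$. It has $R_2=\overline V\ge\theta$. It meets the constraint of Definition 1 at every reached state below its starting point, because a chosen child $t$ has $\overline V(t)\ge\overline V(t')\ge\theta(t')$ for all siblings $t'$. In particular, enforceable plans from the root exist.

## B Proof of Theorem 1

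### B.1 The Games

Let $n=7d$, $M=2^d$, $\xi=4^{-n-1}$ and $a_0=1/2$. Each function $h:\{0,1\}^n\to\{0,1\}^n$ defines a game.

In stage $i=1,\dots,n$, the follower either exits, with payoffs $(0,a_{i-1})$, or stays. If he stays, the leader picks a bit $z_i$, and
$$a_i=a_{i-1}+(1-2z_i)4^{-i}.$$
After stage $n$, she picks $y\in\{0,1\}^n$ one bit at a time. Finally she picks one of three children:

- a leaf $(0,0)$;
- a follower state with the two leaves $(1,a_n-\xi)$ and $(0,a_n+\xi)$;
- the *prize leaf*, which pays $(1/2,a_n)$ if $y=h(z)$ and $z$ has at least $n/4$ ones, and pays $(0,a_n)$ otherwise.

The follower's payoffs do not depend on $h$. The prize pair lies in the convex hull of the other three pairs, so the hull at an internal state does not depend on $h$ either. A query therefore reveals at most the answer to one *test* of the form "is $h(z)=y$?".

Consider the plan in which the follower stays, $z$ is uniform, $y=h(z)$, and the prize leaf is chosen. Staying in stage $i$ is worth exactly $a_{i-1}$ to him, so the plan is enforceable. By Hoeffding's inequality, $\mathsf{OPT}\ge\frac12(1-e^{-n/8})\ge0.4$.

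### B.2 Incentives Force the Leader to Randomize

Fix $h$ and a best response, and consider the enforceable plan given by Lemma 1. It never reaches a leaf $(1,a_n-\xi)$, so only prize leaves pay the leader.

Suppose the plan picks $z_i=1$ with probability $p$ at a reached state. After $z_i$ is chosen, every follower payoff is at most $a_i+4^{-i}/3$. Enforceability gives
$$a_{i-1}\le a_{i-1}+\left(1-2p+\tfrac13\right)4^{-i},$$
so $p\le2/3$. Each $z$ with at least $n/4$ ones thus has probability at most $(2/3)^{7d/4}\le1/M$.

Let $\alpha_z$ be the probability that the leader plays $(z,h(z))$ against a follower who always stays. She receives no messages, and he stays throughout any play that reaches a prize leaf. Her value is therefore at most
$$\tfrac12\sum_z\min(1/M,\alpha_z).$$

### B.3 Randomizing Requires Many Bits

Run the leader $M$ times independently against the follower who always stays. Count each played pair $(z,y)$ as one more test. Let $N$ be the number of distinct $z$ for which some test succeeds. Then
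$$\mathbb E[N\mid h]\ \ge\ \sum_z\left(1-(1-\alpha_z)^M\right)\ \ge\ \tfrac12\sum_z\min(1,M\alpha_z),$$
which is at least $M$ times her value.

Now draw $h$ uniformly, and fix the coins and an advice string. There are at most $T=M(2^{5d}+1)\le2^n/3$ tests. Given the earlier answers, a value $h(z)$ that has not been found is uniform over at least $2^n-T\ge2T$ strings. Hence
$$\Pr[N\ge j]\le\binom Tj(2T)^{-j}\le2^{-j}.$$

When the advice depends on $h$, a union bound over advice strings gives $\Pr[N\ge j]\le2^{A-j}$. So $\mathbb E[N]\le A+1$, and for some $h$ her value is at most $(A+1)/M$. ∎

## C Proof of Theorem 2

### C.1 Preliminaries

The follower faces a finite decision problem in which he observes everything. Let $F(s,w)$ be his optimal payoff at the start of a round, with $F(s,w)=r_2(s)$ at leaves. We have $F(s,w)\le\overline V(s)$. Also, $F$ is nonincreasing in $w$, because the debt affects only which proposals are legal. Call $(s,w)$ *solvent* if $w\le W(s)$.

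Fix an internal state $s$, and let $f(o)$ be his optimal payoff after offer $o$ is drawn in Step 3. It equals

- $F(t,x-\delta)$ at a leader state;
- $\max\{F(t,x-\delta),\tau(t)\}$ at a follower state;
- the expectation of $F(t,x_t-\delta)$ at a chance state.

Lowering the numbers in an offer cannot decrease $f$. Extend $f$ linearly to lotteries, and define
$$G=\overline V(s)-\theta(s),\qquad \sigma(q)=\gamma\overline V(s)+(1-\gamma)f(q)-\theta(s),\qquad \sigma^*=F(s,w)-\theta(s).$$
The function $\sigma$ is affine, and $\sigma\le G$. If a legal proposal $q$ passes all its audits with probability $P$ and he plays optimally afterwards, he receives
$$\theta(s)+P\,\sigma(q).\tag{1}$$
Without a legal proposal he receives $\theta(s)$. Call an offer *true* if all its claims are true.

### C.2 The Truth Pays

**Lemma 3.** Let $q$ be any lottery over true offers with $m(q)\ge w-\gamma+\delta$. Then some legal proposal $q'$ of true offers has $\sigma(q')\ge\sigma(q)$. Hence $\sigma^*\ge\sigma(q)$.

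*Proof.* Maximize $f$ over lotteries on the finite set of true offers, subject to the stated inequality. This is a simplex with one further constraint, so an optimal vertex uses at most two offers. Round the probability of the offer with larger $f$ up to a multiple of $\delta$. This does not decrease $f$, and it lowers $m$ by at most $\delta$. The result is legal and can pass with probability $1$. ∎

Given an enforceable grid plan $\pi$ from an internal state $s$, define a lottery $q_\pi$ as follows. At a player's state it draws a child $t$ according to $\pi$ and claims $(t,R_1(t))$. At a chance state it is the single offer with all these claims. Its offers are true, and $m(q_\pi)=R_1(s)$.

**Lemma 4.** If $\pi$ is an enforceable grid plan from $s$ with $R_1(s)\ge w$, then
$$F(s,w)\ \ge\ \gamma\overline V(s)+(1-\gamma)R_2(s)\ \ge\ R_2(s).$$
If $s$ is internal, then also $\sigma(q_\pi)\ge\gamma G$.

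*Proof.* Use induction on height. At a leaf the three quantities are equal. At an internal state, the induction hypothesis gives $F(t,R_1(t)-\delta)\ge R_2(t)$ for each reached child $t$. So $f(q_\pi)\ge R_2(s)\ge\theta(s)$, which proves the last assertion. Since $\delta\le\gamma$, Lemma 3 applies to $q_\pi$ and gives the first inequality. The second holds because $\overline V(s)\ge R_2(s)$. ∎

We record two consequences. At a solvent pair $(s,w)$ with $s$ internal,
$$\sigma^*\ge\gamma G.\tag{2}$$
At a solvent pair $(t,w)$ with $\tau(t)$ finite, enforceability gives $\overline V(t)\ge R_2(t)\ge\tau(t)$, so
$$F(t,w)-\tau(t)\ \ge\ \gamma\left(\overline V(t)-\tau(t)\right)\ \ge\ 0.\tag{3}$$

### C.3 Gambling Does Not Pay

**Lemma 5.** Let $(s,w)$ be solvent with $s$ internal. Every legal proposal $q$ without inflated claims satisfies $(1-\gamma)\sigma(q)\le\sigma^*$.

*Proof.* Replace each claim $(t,x)$ in $q$ by $(t,\min\{x,W(t)\})$. The resulting lottery $q^-$ consists of true offers. It satisfies $\sigma(q^-)\ge\sigma(q)$ and $m(q^-)\ge w-\gamma-\delta$.

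Let $\pi$ attain $W(s)$, and put $\hat q=(1-\gamma)q^-+\gamma q_\pi$. Using $\gamma^2=2\delta$,
$$m(\hat q)\ \ge\ w-(1-\gamma)(\gamma+\delta)\ \ge\ w-\gamma+\delta .$$
Lemmas 3 and 4 now give $\sigma^*\ge\sigma(\hat q)\ge(1-\gamma)\sigma(q)$. ∎

### C.4 Piecing Everything Together

Call a round *clean* if a legal proposal without inflated claims passes, control is not handed over, and any recommendation is obeyed. A clean round leads to a solvent pair. Let $I$ be the indicator that some remaining round is not clean.

We claim that for every follower strategy, from a solvent pair $(s,w)$ of height $j$,
$$\mathbb E[r_1+I]\ \ge\ w-2\gamma j.\tag{4}$$
At a leaf, $r_1=W(s)\ge w$. At an internal state, if the round fails to be clean before Step 3, then $r_1+I\ge1\ge w$. Otherwise, condition on the claim $(t,x)$ selected in Step 3. If the follower disobeys, then $r_1+I\ge1\ge x$. If not, induction gives conditional expectation at least $x-\delta-2\gamma(j-1)$. Since $\mathbb E[x]=m(q)\ge w-\gamma$ and $\delta\le\gamma$, (4) follows.

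It remains to bound $\mathbb E[I]$ at the root.

**Part (a).** Consider a solvent round with $G>0$. By (1), a proposal with an inflated claim earns at most $\theta(s)+\eta G=\theta(s)+\gamma G/2$. By (2), this is strictly suboptimal, and so is making no legal proposal.

An optimal choice therefore has no inflated claim and satisfies $P\sigma(q)=\sigma^*>0$. By Lemma 5, $P\ge1-\gamma$.

If $G=0$, nothing earns more than $\theta(s)$, so the true proposal from Lemmas 3 and 4 is optimal and has $P=1$. By (3), obeying is optimal.

So some best response makes each solvent round clean with probability at least $1-2\gamma$. Then $\mathbb E[I]\le2\gamma D$, and (4) gives the result.

**Part (b).** Ties were used only for obedience and at states with $G=0$. Here $\overline V(t)$ and a finite $\tau(t)$ are payoffs of different leaves, so (3) is strict.

At a solvent pair with $G=0$, every best response must end at the unique leaf below $s$ with $r_2=\overline V(s)$. So must every enforceable plan from $s$. The leader thus receives $W(s)\ge w$, and such states can be treated as leaves in (4).

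**Part (c).** The follower's shortfall is the expected sum of the losses in optimal continuation value caused by his decisions. Each loss has nonnegative conditional expectation.

In a solvent round, let $\ell$ be his expected loss in Step 1, conditional on the history and the proposal. If the proposal is missing, illegal or has an inflated claim, then $\ell\ge\gamma\Gamma/2$. Otherwise, Lemma 5 gives
$$\ell=\sigma^*-P\sigma(q)\ \ge\ \sigma^*\left(1-\frac P{1-\gamma}\right),$$
and (2) then yields $1-P\le\gamma+\ell/(\gamma\Gamma)$. By (3), disobeying loses at least $\gamma\Gamma$.

Sum over the rounds up to and including the first that is not clean, and add $\gamma$ per round for Step 2. This gives $\mathbb E[I]\le2\gamma D+2\rho/(\gamma\Gamma)$. Now apply (4). ∎

**Proof of Corollary 1.** Accept $(t,x)$ exactly when $x\le\tilde W(t)$. This test accepts all true claims and rejects all inflated ones. Run Algorithm 1 with $\gamma=\delta$ and $v=\tilde W(\mathrm{root})-\delta$.

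Outside Lemma 5, the proof of part (a) used only $\delta\le\gamma$. That lemma is now unnecessary, because $P\in\{0,1\}$, so $P\sigma(q)>0$ forces $P=1$. The value is at least $v-4\delta D\ge W(\mathrm{root})-5\delta D$. ∎

## D Proof of Theorem 3

Here $\theta=\underline V$. The leader plays the grim strategy by moving to a child of smallest $\underline V$.

### D.1 Rehearsals Are Audits

A *rehearsal* of a claim $(t,x)$ takes place entirely in conversation. It rejects at once if $\phi(t)>\overline V(t)$. Otherwise it starts at $u=t$, with $\mu_t=\phi(t)$ and $x_t=x$.

At an internal state $u$, the follower sends a distribution $p$ on $\mathcal C(u)$ in multiples of $2^{-k}$. At a chance state this must be the given distribution. For each $c$ in its support he also sends $\mu_c,x_c\in X$. The leader rejects unless
$$\phi(c)\le\mu_c\le\overline V(c)\ \text{ for all such }c,\qquad \sum_cp(c)\mu_c\ge\mu_u,\qquad\sum_cp(c)x_c\ge x_u .$$
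She then draws $c\sim p$ and continues from $c$. At a leaf $u$ she accepts if and only if $r_1(u)\ge x_u$.

**Lemma 6.** The follower can pass a rehearsal of a true claim with probability $1$. A rehearsal of an inflated claim rejects with probability at least $\delta$.

*Proof.* For a true claim, he sends the probabilities and continuation payoffs of a plan attaining $W(t)$.

For soundness, assume that the rehearsal does not reject at once. It suffices to consider a deterministic follower, whose message is then determined by the current state. Define a grid plan from $t$ that uses his distribution wherever his message passes the checks, and switches to the altruistic plan where it does not.

Let $e(u)$ be the probability of rejection from a state $u$ that the rehearsal can visit. We show that
$$R_2(u)\ge\mu_u,\qquad R_1(u)\ge x_u-e(u).$$
At a leaf, or at a state where the checks fail, $R_2(u)=\overline V(u)\ge\mu_u$. At such a state either $e(u)=1$, or $u$ is a leaf with $r_1(u)\ge x_u$. At all other states, both inequalities follow by averaging over the children.

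Since $\mu_u\ge\phi(u)$, and the altruistic parts satisfy their constraints (Appendix A), the plan is enforceable. Thus $W(t)\ge x-e(t)$, and an inflated claim has $e(t)>\delta$. ∎

Requiring $K=\lceil\delta^{-1}\ln(1/\eta)\rceil$ consecutive rehearsals to accept therefore gives a $(\delta,\eta)$-audit.

### D.2 Choosing and Learning the Target

**Part (a).** Choose a power of $1/2$ with $\epsilon/(16D)<\gamma\le\epsilon/(8D)$, and the least $k\ge B$ with $Db2^{-k}\le\epsilon/4$. By Lemma 2, $v=v_0-\epsilon/4$ is at most $W(\mathrm{root})$. Theorem 2 gives value at least $v_0-3\epsilon/4$.

There are at most $D$ rounds, each with at most $2b$ claims. Each claim takes $K=O(D^2\epsilon^{-2}\log(2D/\epsilon))$ rehearsals of $O(bD)$ queries. All numbers have polynomially many bits.

The leader uses $\overline V$ only to check inequalities of the form $\mu\le\overline V(u)$. Without chance, the follower can certify such an inequality by naming a leaf below $u$ with $r_2\ge\mu$.

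**Part (b).** In the preliminary play, the follower names $x\in X$ and the leader audits $(\mathrm{root},x)$. If he passes, she hands over control with probability $(1+x)/2$. In all other cases she plays the grim strategy.

Let $G=\overline V(\mathrm{root})-\underline V(\mathrm{root})$. If he passes with probability $P$, his gain over $\underline V(\mathrm{root})$ is $P(1+x)G/2$.

Suppose $G>0$. Naming $W(\mathrm{root})$ gains at least $G/2$. A smaller number gains strictly less, and an inflated one gains at most $\eta G<G/2$. So every best response names $x\in[W(\mathrm{root}),W(\mathrm{root})+\delta]$. If $G=0$, he is indifferent and names $W(\mathrm{root})$ by assumption. Take $v_0=x-\delta$ and apply Lemma 2. ∎

### D.3 The Target Is Needed

Consider a tree in which only the leader moves, with one leaf $(1/2,1)$ and $2^n$ leaves $(0,0)$. Form a second game by changing a uniformly random $(0,0)$ leaf to $(1,0)$. The two games have the same $\underline V$ and $\overline V$, and their optima are $1/2$ and $1$.

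Suppose a leader with no advice and $o(2^n)$ queries has value $u$ in the first game. The follower earns $2u$ there. By behaving identically in the second game, he earns at least $2u-o(1)$ on average over the changed leaf. Since $r_1+r_2/2\le1$ at every leaf, her average value in the second game is at most $1-u+o(1)$. She therefore loses at least $1/4-o(1)$ in some game.

## E Proof of Theorem 4

### E.1 All Relevant Statements Are in PSPACE

The follower's best-response payoff against a given threat can be computed by depth-first search over states and memories. The search maximizes at his moves and averages over chance and the leader's coins. It has polynomial depth, and all values are dyadic with at most $B(D+1)+DS^2$ fractional bits.

Thus the function $\theta$ in part (a) is computable in polynomial space. By enumerating threats, so are $\theta_S(s)$ and the lexicographically first $S$-bounded threat attaining it.

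For either choice of threats and $\mu,x\in X$, let $E(u,\mu,x)$ state that some enforceable grid plan from $u$ has $(R_2,R_1)=(\mu,x)$. This holds exactly when $\mu\ge\phi(u)$ and one of the following is true:

- $u$ is a leaf with these payoffs;
- $u$ is internal, and $(\mu,x)$ is the average, under a distribution allowed to a grid plan at $u$, of pairs $(\mu_c,x_c)\in X^2$ with $E(c,\mu_c,x_c)$ true for each $c$ in the support.

This recursion has depth $D$ and stores polynomially many bits per level. Hence $W$ is computable in polynomial space.

Choose $\gamma$ and $k$ as in Appendix D.2. The Fact of Section 2.3 supplies a $(\delta,\eta)$-audit running in time $\mathrm{poly}(|\mathsf G|,S,\log(1/\epsilon))$. Proposals have polynomial length, and all probabilities in Algorithm 1 can be sampled with polynomially many fair coins.

### E.2 The Follower Supplies the Missing Data

Algorithm 1 needs a target, and in part (b) it also needs the threats below the root. We require the follower to attach these data to his proposals:

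- At the root, he states $v=W(\mathrm{root})$.
- In part (b), at every internal state $s$, he states the lexicographically first optimal $S$-bounded threat $g_t$ for each child $t$.

He must prove each attachment with soundness error $\eta$. A missing attachment or a failed proof counts as a failed audit. As long as all accepted attachments are correct, the leader holds the correct $g_s$ on arrival at $s$. She also holds the correct $g_t$ for every child before the move is made.

Interpret $F(s,w)$ as the follower's optimal payoff when all earlier attachments were correct. It is still at most $\overline V(s)$, and below the root it is still nonincreasing in $w$. Correct attachments can be proved with probability $1$. So (1) and Lemmas 3–5 hold for proposals with correct attachments.

A proposal with an incorrect attachment passes with probability at most $\eta$. If it passes, he earns at most $\overline V(s)$, and otherwise he faces the correct $g_s$. It thus earns at most $\theta(s)+\eta G$, just as an inflated claim does.

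We may therefore treat incorrect attachments as inflated claims in Appendix C.4. The proof of Theorem 2(a) gives value at least
$$W(\mathrm{root})-4\gamma D\ \ge\ \mathsf{OPT}_\theta-\epsilon .$$

This proves part (a). In part (b), the same leader runs in polynomial time with public coins. Once $\mathsf G$ and the root threat are hardwired, she is $S'$-bounded. This proves the second inequality.

### E.3 No Bounded Leader Does Better

Fix an $S$-bounded leader. Whenever play arrives at a state $t$, the follower knows her memory. If he sends only zeros from then on, her circuit and that memory form an $S$-bounded threat at $t$. By best responding to it, he secures at least $\theta_S(t)$. Lemma 1 gives $\mathsf{Val}(S)\le\mathsf{OPT}_{\theta_S}$. ∎
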